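# Selecting Regressors When the Mixing Rate Is Unknown: What can be estimated under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency theorems for regressor selection in time series usually assume a mixing rate. We determine what can be estimated when only mixing is known. We consider an arbitrary parameter of the law of one observation, and estimators that read finitely many digits of the data. If the laws in the model have $L^p$ densities with $p>1$, all Borel estimators are allowed. We prove that the parameter can be estimated consistently for every stationary strongly mixing process if and only if it can be estimated consistently from independent samples of which a vanishing fraction has been deleted. We also give an equivalent covering condition on the model. The answer is the same under absolute regularity, although for Borel estimators in unrestricted models the two mixing conditions differ. In a partially linear model with bounded regressors of full support, a Hölder nonparametric part and a known log-concave error density, exact selection under all strongly mixing processes is possible if and only if the error tails are lighter than exponential. It is impossible if the error scale is unknown.

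KEY WORDS: Absolute regular process, strong mixing, consistency, discernibility, partially linear model, robustness.

## 1 Introduction

Consider a strictly stationary sequence $W_t=(Y_t,\mathbf X_t,\mathbf Z_t)$ that satisfies

$$Y_t=\mathbf X_t^T\theta+g(\mathbf Z_t)+\epsilon_t,\qquad E(\epsilon_t|\mathbf X_t,\mathbf Z_t)=0. \tag{1}$$

The selection problem is to find the set $M_0$ of nonzero coordinates of $\theta$ and the set $S_0$ of variables on which $g$ depends. Avramidis (2003) treats it by combining the cross validation criteria of Yao and Tong (1994) and Shao (1993). That analysis assumes absolute regularity at a polynomial rate. It also assumes that past regressors carry no further information on the mean of $Y_t$. In practice a rate is seldom known, and errors are often serially dependent. Two questions follow. What can any procedure achieve if we know only that the process is mixing? Does the kind of mixing matter?

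We answer these questions for a general parameter $T(\mu)$ of the law $\mu$ of $W_t$. The answer involves the relation

$$\nu\le(1+\delta)\mu .$$

It says that $\nu$ is the law of the observations that remain when a fraction $\delta/(1+\delta)$ is discarded, with a probability that may depend on the observed value. Theorem 1 applies to estimators that read finitely many digits, and to all Borel estimators when the model has $L^p$ densities. It shows that the following are equivalent.

- $T$ can be estimated with almost sure consistency for all strongly mixing processes.
- $T$ can be estimated consistently for all hidden Markov processes with countably many states.
- $T$ can be estimated consistently from independent data after a vanishing fraction has been deleted.
- The model satisfies the covering condition A3 below, which involves no processes and no estimators.

In this sense, an unknown mixing rate costs exactly as much as an unknown deletion of data. Theorem 2 applies the criterion to model (1). Theorem 3 shows that the restriction on the estimators or the model cannot be removed.

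The closest earlier result concerns independent data. Dembo and Peres (1994) proved that two families of laws with $L^p$ densities can be told apart exactly when they lie in disjoint $F_\sigma$ sets of the weak topology. Boeken, Skapinakis, Genin and Mooij (2026) obtained such a criterion for finite precision tests without densities. Condition A3 is a one-sided thickening of theirs.

For dependent data, Nobel (2006) gave sufficient conditions for distinguishing families of ergodic processes. Adams and Nobel (1998) and Nobel (1999) showed that densities and regression functions cannot be estimated under ergodicity alone. Nobel and Dembo (1993) transferred uniform laws of large numbers to absolutely regular processes without a rate. Under strong mixing, Steinwart, Hush and Scovel (2009) use a rate to fix their tuning parameters. We know of no earlier necessary and sufficient condition for general parameters under either mixing condition.

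Several ideas in the proofs have antecedents. Stability under deletion is called resilience by Steinhardt, Charikar and Valiant (2018). Quantiles of block averages underlie the median of means, which Lovas and Tukora (2026) study under strong mixing. The choice of scale in lemma 1 is the energy argument familiar from Avigad, Gerhardy and Towsner (2010). Lemma 4 combines slowly switching processes, as in Ryabko (2010), with a category version of the locking argument of Blum and Blum (1975).

Our estimators are constructed to establish existence, and we make no claim about their speed or computational cost. The positive results allow $W_t$ to contain lagged values. The negative results concern models that restrict only the law of one observation. Section 2 proves the characterization, section 3 treats the selection of regressors, and section 4 compares the two mixing conditions.

## 2 Consistency under an unknown mixing rate

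We represent an observation by its binary digits. Bounded coordinates are rescaled to $[0,1]$, unbounded ones are passed through the Cauchy distribution function, and the expansions are interleaved. Thus $W_t$ takes values in $\mathcal W=\{0,1\}^{\mathbb N}$. A cylinder is a set determined by finitely many digits.

Let $\mathcal M$ be the set of Borel probability measures on $\mathcal W$, with the topology of convergence on cylinders. It is compact and metrizable. An inequality $\nu\le c\kappa$ holds on all Borel sets as soon as it holds on cylinders. Write $\kappa\varphi=\int\varphi\,d\kappa$. Applying the inequality to $\varphi$ and to $1-\varphi$ gives

$$\nu\le(1+\delta)\kappa\ \Rightarrow\ |\nu\varphi-\kappa\varphi|\le\delta\quad\text{for all Borel }\varphi:\mathcal W\to[0,1]. \tag{2}$$

All processes are strictly stationary and indexed by $\mathbb Z$. A process is strongly mixing if

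$$\alpha(m)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(W_t,t\le0),\ B\in\sigma(W_t,t\ge m)\}\to0 .$$

It is absolutely regular if $\beta(m)\to0$, where $\beta(m)\ge\alpha(m)$ is the total variation distance between the joint law of these two $\sigma$-fields and the product of their laws.

We call a process hidden Markov if there is a stationary, irreducible, aperiodic chain $S_t$ on a countable set such that, given the chain, the $W_t$ are independent with laws that depend only on $S_t$. Hidden Markov processes are absolutely regular, and strongly mixing processes are ergodic (Bradley 2005).

An estimator is a sequence of Borel maps $T_n:\mathcal W^n\to\Theta$. We use the following conditions.

**A1** $(\Theta,\rho)$ is a separable metric space, $\mathcal P$ is any subset of $\mathcal M$, and $T:\mathcal P\to\Theta$ is any map.

**A2** At least one of the following holds.
(a) Each $T_n$ depends on finitely many digits of its arguments.
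(b) There is $\lambda\in\mathcal M$ such that every $\mu\in\mathcal P$ has a density in $L^p(\lambda)$ for some $p>1$, which may depend on $\mu$.

**A3** For every $\varepsilon>0$ there are compact sets $K_1,K_2,\ldots\subset\mathcal M$ that cover $\mathcal P$, numbers $\delta_i>0$ and points $v_i\in\Theta$ such that

$$\nu\in\mathcal P,\quad\kappa\in K_i,\quad\nu\le(1+\delta_i)\kappa\quad\Rightarrow\quad\rho(T(\nu),v_i)\le\varepsilon .$$

The sets $K_i$ need not lie in $\mathcal P$. We distinguish three forms of consistency.

**C1** $T_n\to T(\mu)$ almost surely for every strongly mixing process with marginal $\mu\in\mathcal P$.

**C2** $T_n\to T(\mu)$ in probability for every hidden Markov process with marginal $\mu\in\mathcal P$.

**C3** $T_n\to T(\mu)$ in probability whenever $\mu\in\mathcal P$ and the $n$-th sample consists of independent draws from some $\nu_n\in\mathcal M$ with $\nu_n\le(1+\eta_n)\mu$ and $\eta_n\to0$.

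The first lemma is an ergodic theorem for a growing family of functions. Its sample sizes $m_r$ do not depend on the mixing rate. Let $\tau$ be the shift and put $A_m\psi=m^{-1}\sum_{t=0}^{m-1}\psi\circ\tau^t$.

**Lemma 1** *Let $(W_t)$ be strongly mixing. For each $r$, let $\psi_r$ be a measurable function of $W_1,\ldots,W_r$ with values in $[0,1]$, and put $m_r=2^{4r^4}$. Then*

$$\max_{r:\,m_r\le m}|A_m\psi_r-E\psi_r|\to0\quad\text{almost surely as }m\to\infty .$$

**Proof of lemma 1** Put $\chi_r=\psi_r-E\psi_r$. We first find a scale at which the averages of $\chi_r$ over the past and over the future nearly agree. By stationarity and the parallelogram law,

$$E(A_j\chi_r)^2-E(A_{2j}\chi_r)^2=\tfrac14E(A_j\chi_r-A_j\chi_r\circ\tau^{-j})^2 .$$

Sum this over $j=2^i$ with $2r\le i<2r+r^4$. The left side telescopes to at most 1. Hence one of these values, $j_r$, satisfies

$$E|A_{j_r}\chi_r-A_{j_r}\chi_r\circ\tau^{-j_r}|\le2r^{-2}.$$

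Define $D_r=|A_{j_r}\chi_r|$ and $D_r'=D_r\circ\tau^{-j_r-2r}$. Then $D_r$ depends on times $t\ge1$, and $D'_r$ on times $t<-r$. A shift by $2r$ changes $A_{j_r}\chi_r$ by at most $2r/j_r\le2r4^{-r}$. Therefore

$$\sum_rE|D_r-D_r'|<\infty. \tag{3}$$

The covariances of $\chi_r$ are at most $1/4$ at lags below $2r$, and at most $\alpha(r)$ at the other lags. So $ED_r^2\le r/j_r+\alpha(r)\to0$.

We now show that $D_r\to0$ almost surely. The integral of $P(\{D_i>x\}\triangle\{D_i'>x\})$ over $x>0$ equals $E|D_i-D_i'|$. By (3), for almost every $x>0$,

$$\gamma_r=\sum_{i\ge r}P(\{D_i>x\}\triangle\{D_i'>x\})\to0 .$$

Fix such an $x$. Let $F=\bigcup_{r\le i\le s}\{D_i>x\}$, define $F'$ in the same way from the $D'_i$, and put $p_{r,s}=P(F)$. We have $P(F\triangle F')\le\gamma_r$ and $P(F\cap F')-P(F)P(F')\le\alpha(r)$. Hence

$$p_{r,s}(1-p_{r,s})\le\alpha(r)+2\gamma_r\quad\text{for all }s\ge r .$$

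Take $r$ so large that the right side is below $3/16$ and $P(D_i>x)<1/4$ for all $i\ge r$. Then $p_{r,s}$ never lies in $[1/4,3/4]$. As $s$ grows, it starts below $1/4$ and moves by steps smaller than $1/4$, so it stays below $1/4$. Consequently

$$P(D_i>x\text{ for some }i\ge r)\le\tfrac43(\alpha(r)+2\gamma_r)\to0 .$$

Since $x$ can be taken arbitrarily small, $D_r\to0$ almost surely.

Finally let $D_r^*=\sup_{i\ge r}D_i$, so that $ED_r^*\to0$. For $i\ge r$ and $m\ge m_i$,

$$|A_m\chi_i|\le|A_m(A_{j_i}\chi_i)|+j_i/m\le A_mD_r^*+2^{-r}.$$

Apply the ergodic theorem to $D_r^*$ and to $\chi_1,\ldots,\chi_{r-1}$. The upper limit of the maximum in the statement is then at most $ED_r^*+2^{-r}$. Letting $r\to\infty$ completes the proof.

**Lemma 2** *Under A1 and A3, there is an estimator that satisfies A2(a) and C1, and one that satisfies A2(a) and C3.*

**Proof of lemma 2** Fix $\varepsilon$ and a cover as in A3. Let $\mu\in\mathcal P$ be the true law, and call an index $i$ wrong if $\rho(T(\mu),v_i)>\varepsilon$.

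If $i$ is wrong, every $\kappa\in K_i$ has a cylinder $A$ with $(1+\delta_i)\kappa(A)<\mu(A)$. By compactness there are a finite family $\mathcal A_i$ of cylinders and a number $\gamma_i>0$ such that

$$\text{every }\kappa\in K_i\text{ has some }A\in\mathcal A_i\text{ with }(1+\delta_i)\kappa(A)<\mu(A)-\gamma_i. \tag{4}$$

In each of the two settings we construct a rule that accepts or rejects each index, with two almost sure properties:

(i) an index with $\mu\in K_i$ is accepted for all large $n$;

(ii) a wrong index is rejected for all large $n$.

*Strongly mixing data.* List all pairs of a cylinder and a positive integer as $(B_r,b_r)$, $r\ge1$, with $b_r\le r$. Repetitions are allowed. Put

$$F_{t,b}(A)=\frac1b\sum_{s=t}^{t+b-1}1\{W_s\in A\},\qquad c_i=\frac{\delta_i}{2(1+\delta_i)},\qquad m=\lfloor n/2\rfloor .$$

Accept $i$ if there is $\kappa\in K_i$ such that

$$\frac1m\sum_{t=1}^m1\{F_{t,b_r}(B_r)\le(1+\delta_i)\kappa(B_r)\}\ge c_i\quad\text{for every }r\text{ with }m_r\le m. \tag{5}$$

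Suppose $\mu\in K_i$, and let $\psi_r=1\{F_{1,b_r}(B_r)\le(1+\delta_i)\mu(B_r)\}$. Markov's inequality gives $E\psi_r\ge2c_i$, however small $\mu(B_r)$ may be. By lemma 1, (5) holds with $\kappa=\mu$ for all large $n$. This proves (i).

Suppose $i$ is wrong. Choose $b$ so large that $P(F_{1,b}(A)<\mu(A)-\gamma_i)<c_i$ for all $A\in\mathcal A_i$. By the ergodic theorem, the corresponding frequencies over $t\le m$ are eventually below $c_i$. The pairs $(A,b)$ with $A\in\mathcal A_i$ eventually all appear in (5). By (4), no $\kappa\in K_i$ can then satisfy (5). This proves (ii).

*Independent data with deletion.* Let $\hat\mu_n$ be the empirical measure. Accept $i$ if there is $\kappa\in K_i$ with

$$\hat\mu_n(B_r)\le(1+\delta_i)\kappa(B_r)+n^{-1/4}\quad\text{for all }r\le n .$$

By Hoeffding's inequality and the Borel-Cantelli lemma, eventually $|\hat\mu_n(B_r)-\nu_n(B_r)|\le n^{-1/4}$ for all $r\le n$. Property (i) follows once $\eta_n\le\delta_i$. Property (ii) follows from (2) and (4).

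*The estimator.* In either setting, report $v_i$ for the first accepted index $i\le n$, and $v_1$ if there is none. Some $K_{i_0}$ contains $\mu$, and only finitely many indices precede $i_0$. So the report is eventually within $\varepsilon$ of $T(\mu)$.

Let $T_{n,l}$ be the report for $\varepsilon=2^{-l}$. Let $\hat l$ be the largest $l\le n$ such that $\rho(T_{n,j},T_{n,l})\le2^{1-j}$ for all $j\le l$, and put $T_n=T_{n,\hat l}$. For fixed $L$, the value $l=L$ eventually qualifies, and then $\rho(T_n,T(\mu))\le3\cdot2^{-L}$. Thus $T_n\to T(\mu)$. For each $n$, only finitely many cylinders are inspected, so A2(a) holds.

For the converse we generate all laws from a uniform variable. Given $\kappa\in\mathcal M$ and $r\ge1$, divide $[0,1)$ into consecutive half-open intervals. Their lengths are the $\kappa$-probabilities of the $2^r$ possible initial strings of $r$ digits, taken in lexicographic order. These partitions are nested and define a map $q_\kappa:[0,1)\to\mathcal W$ that carries Lebesgue measure to $\kappa$.

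For a probability density $h$ on $[0,1)$, let $\kappa_h$ be the image of $h(u)du$ under $q_\kappa$. If $h\le1+\delta$, then $\kappa_h\le(1+\delta)\kappa$. Conversely, every $\nu\le(1+\delta)\kappa$ equals $\kappa_h$ with $h=(d\nu/d\kappa)\circ q_\kappa\le1+\delta$.

If A2(a) holds, put $\mathcal B_L=\mathcal M$ for every integer $L\ge1$. Otherwise let $\mathcal B_L$ be the set of laws whose density has norm at most $L$ in $L^{1+1/L}(\lambda)$. These sets cover $\mathcal P$. They are compact, in the second case because balls in $L^p$ are weakly compact for $1<p<\infty$.

**Lemma 3** *Assume A1 and A2. If $(U_1,\ldots,U_n)$ has a density on $[0,1)^n$ and $B\subset\Theta$ is Borel, then the map*

$$\kappa\mapsto P\{T_n(q_\kappa(U_1),\ldots,q_\kappa(U_n))\in B\}$$

*is continuous on $\mathcal B_L$.*

**Proof of lemma 3** Let $C=T_n^{-1}(B)$. The endpoints of the intervals that define $q_\kappa$ depend continuously on $\kappa$. This proves the claim when $C$ depends on finitely many digits, and so covers A2(a).

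Under A2(b), choose a set $C'$ that depends on finitely many digits and has $\lambda^n(C\triangle C')<\eta$. By Hölder's inequality, $\kappa^n(C\triangle C')\le L^n\eta^{1/(L+1)}$ for all $\kappa\in\mathcal B_L$. The left side is the Lebesgue measure of the set of $u\in[0,1)^n$ that $q_\kappa$ maps into $C\triangle C'$. The law of $(U_1,\ldots,U_n)$ is absolutely continuous, so the probability of this set tends to zero with $\eta$, uniformly in $\kappa$. Our map is therefore a uniform limit of continuous maps.

**Lemma 4** *Assume A1. Then A3 holds if some estimator satisfies*

*(a) A2 and C3, or*

*(b) A2 and C2.*

**Proof of lemma 4** Fix $\varepsilon>0$ and a countable dense set $\Theta_0\subset\Theta$. We verify A3 with $2\varepsilon$ in place of $\varepsilon$.

(a): For integers $L,N$ and $v\in\Theta_0$, let $K$ be the set of $\kappa\in\mathcal B_L$ such that

$$\kappa_h^n\{\rho(T_n,v)\le\varepsilon\}\ge2/3\quad\text{for all }n\ge N\text{ and all densities }h\le1+1/N .$$

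There are countably many such sets, and they are compact by lemma 3.

Given $\mu\in\mathcal P$, choose $L$ with $\mu\in\mathcal B_L$ and $v$ with $\rho(v,T(\mu))<\varepsilon$. If $\mu$ belonged to $K$ for no $N$, the offending pairs $(n,h)$ would give a sequence $\nu_n$ that contradicts C3. So the sets cover $\mathcal P$.

Now let $\kappa\in K$ and $\nu\in\mathcal P$ with $\nu\le(1+1/N)\kappa$. Then $\nu=\kappa_h$ for some $h\le1+1/N$. Condition C3 with $\nu_n=\nu$ gives $T_n\to T(\nu)$ under $\nu^n$. Hence $\rho(T(\nu),v)\le2\varepsilon$.

(b): *Step 1. A complete space of hidden Markov processes.* Let $I$ be the set of pairs $j=(w_j,a_j)$ of rational numbers in $(0,1)$. Take independent stationary chains $S^j$, $j\in I$, on $\{0,1\}$. At each step, $S^j$ keeps its value with probability $1-a_j$, and otherwise it is redrawn from the Bernoulli$(w_j)$ law. Put $S_t=(S_t^j)_{j\in I}$.

If $J\subset I$ has $\sum_{j\in J}w_j<\infty$, then $(S_t^j)_{j\in J}$ almost surely contains finitely many ones. It is a stationary chain on a countable set, and all its transition probabilities are positive.

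A *scheme* is a pair $\sigma=(J,G)$. Here $J$ is such a set, and $G(s,u)\ge0$ depends on $s$ only through its coordinates in $J$ and satisfies

$$\int_0^1G(S_0,u)\,du=1\ \text{ a.s.},\qquad EG(S_0,u)=1\ \text{ for a.e. }u. \tag{6}$$

Given the chains, draw independent variables $U_t$ with densities $G(S_t,\cdot)$, and put $W_t=q_\kappa(U_t)$. This is a hidden Markov process with marginal $\kappa$. Denote its law by $P_{\sigma,\kappa}$. Give the set $\Sigma$ of schemes the metric

$$d(\sigma,\sigma')=\sum_{j\in J\triangle J'}w_j+E\int_0^1|G(S_0,u)-G'(S_0,u)|\,du .$$

The laws of $(W_1,\ldots,W_n)$ under $P_{\sigma,\kappa}$ and $P_{\sigma',\kappa}$ differ by at most $n\,d(\sigma,\sigma')$ in total variation.

The space $\Sigma$ is separable, since it is a subset of a product of two separable $L^1$ spaces. It is also complete. Indeed, a Cauchy sequence $(J_k,G_k)$ has a limit $(J,G)$ in that product, and (6) passes to the limit. Replacing the coordinates in $J_k\setminus J$ by zero changes $G_k$ in $L^1$ by at most $2\sum_{j\in J_k\setminus J}w_j\to0$. So $G$ depends only on the coordinates in $J$.

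*Step 2. The cover.* Let $O$ range over the open balls of $\Sigma$ with rational radius and with center in a fixed countable dense set. For integers $L,N$ and $v\in\Theta_0$, put

$$K=\{\kappa\in\mathcal B_L:\ P_{\sigma',\kappa}(\rho(T_n,v)\le\varepsilon)\ge2/3\ \text{ for all }\sigma'\in O,\ n\ge N\}. \tag{7}$$

There are countably many such sets. They are compact by lemma 3, because $(U_1,\ldots,U_n)$ has a density under every scheme.

Given $\mu\in\mathcal P$, choose $L$ and $v$ as in (a). The sets

$$\{\sigma':P_{\sigma',\mu}(\rho(T_n,v)\le\varepsilon)\ge2/3\text{ for all }n\ge N\},\qquad N\ge1,$$

are closed, and by C2 they cover $\Sigma$. By Baire's theorem, one of them contains a ball $O$. So the sets (7) cover $\mathcal P$.

*Step 3. The implication in A3.* Take a set (7) whose ball has center $\sigma=(J,G)$ and radius $R$. Fix a rational $w\in(0,1/10]$ with $5w<R$, and put $\delta=w/(1-w)$.

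Let $\kappa\in K$ and $\nu\in\mathcal P$ with $\nu\le(1+\delta)\kappa$. Write $\nu=\kappa_h$, where $(1-w)h\le1$. We first alter $G$ so that the marginal becomes $\nu$. Define

$$b(s)=1-(1-w)\int_0^1h(u)G(s,u)\,du,\qquad G^*(s,u)=(1-w)h(u)G(s,u)+b(s)h(u).$$

By (6), $b\ge0$ and $Eb(S_0)=w$. It follows that $G^*(s,\cdot)$ is a density, that $EG^*(S_0,u)=h(u)$, and that $E\int|G^*-G|\,du\le2w$. Using $G^*$ in place of $G$ therefore gives a hidden Markov process $P^*$ with marginal $\nu$. By C2 there is $n\ge N$ with

$$P^*(\rho(T_n,T(\nu))\le\varepsilon)\ge1/2. \tag{8}$$

We now restore the marginal $\kappa$ through rare and long excursions. Only finitely many $j\in J$ have $w_j=w$. So we can choose $j=(w,a)\notin J$ with $a$ so small that

$$P(S_1^j=\cdots=S_n^j=0)\ge4/5 .$$

Put

$$G'(s,u)=G^*(s,u)\ \text{ if }s^j=0,\qquad G'(s,u)=\frac{1-(1-w)h(u)}{w}\ \text{ if }s^j=1 .$$

The second expression is a density, and $EG'(S_0,u)=1$. Thus $\sigma'=(J\cup\{j\},G')$ is a scheme. It satisfies $d(\sigma,\sigma')\le w+2w+2w<R$, so it lies in $O$.

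Conditionally on $S^j_1=\cdots=S^j_n=0$, the sample has the same law under $P_{\sigma',\kappa}$ as under $P^*$. By (8),

$$P_{\sigma',\kappa}(\rho(T_n,T(\nu))\le\varepsilon)\ge2/5 .$$

By (7), the event $\rho(T_n,v)\le\varepsilon$ has probability at least $2/3$ under the same law. The two events intersect, so $\rho(T(\nu),v)\le2\varepsilon$. This completes the proof.

The lemmas combine to give our main result.

**Theorem 1** *Under A1 the following statements are equivalent.*

*(1) Some estimator satisfies A2 and C1.*

*(2) Some estimator satisfies A2 and C2.*

*(3) Some estimator satisfies A2 and C3.*

*(4) Condition A3 holds.*

**Proof of theorem 1** Lemma 2 shows that (4) implies (1) and (3). Statement (1) implies (2), because hidden Markov processes are strongly mixing. Lemma 4 shows that (2) and (3) each imply (4).

It follows that, under A2, the same parameters are estimable for every class of processes between the hidden Markov and the strongly mixing ones. This includes the absolutely regular processes. Also, A3 has the following simple consequence:

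$$\mu,\nu_k\in\mathcal P,\quad\nu_k\le(1+\eta_k)\mu,\quad\eta_k\to0\quad\Rightarrow\quad T(\nu_k)\to T(\mu). \tag{9}$$

The next examples show how A3 is checked.

**Corollary 1** *An estimator satisfying C1 exists in each of the following cases.*

*(a) $\mathcal P$ is dominated by a $\sigma$-finite measure and $T$ is continuous in total variation.*

*(b) $\mathcal P=\mathcal M$ and $T(\mu)=\inf_{\varphi\in\Phi}\mu\varphi$, where $\Phi$ is a nonempty family of continuous functions $\mathcal W\to[0,1]$.*

*(c) $\mathcal P$ consists of the bounded densities on $[0,1]$ and $T$ is the essential supremum of the density.*

*In the model of (c), no estimator of the essential infimum satisfies C2.*

**Proof of corollary 1** (a): Given $\mu$, choose $\delta$ such that $T$ stays within $\varepsilon$ of $T(\mu)$ at total variation distance at most $2\delta$. Let $K$ be the closed total variation ball of radius $\delta$ around $\mu$. It is compact, since the distance is a supremum over cylinders. The implication in A3 follows from (2). By separability in total variation, countably many of these balls cover $\mathcal P$.

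(b): Let $s$ be rational and let $\varphi_0$ belong to a countable subset of $\Phi$ that is dense in the supremum norm. The compact sets

$$K=\{\kappa:\ \kappa\varphi\ge s\text{ for all }\varphi\in\Phi,\ \ \kappa\varphi_0\le s+\varepsilon\}$$

cover $\mathcal M$. With $\delta=\varepsilon$, (2) gives $|T(\nu)-s|\le2\varepsilon$.

(c): Let $\lambda$ be Lebesgue measure. For rational $s>0$ and dyadic intervals $A$, the compact sets

$$K=\{\kappa:\ \kappa\le s\lambda,\ \ \kappa(A)\ge(s-\varepsilon)\lambda(A)\}$$

cover $\mathcal P$, by martingale convergence. With $\delta=\varepsilon\min(\lambda(A),1/s)$, we get $|T(\nu)-s|\le2\varepsilon$.

Finally, conditioning $\lambda$ on $[1/k,1]$ changes the essential infimum from 1 to 0. This violates (9), and A2(b) holds. The last claim follows from theorem 1.

Part (a) includes estimation of the density itself in $L^1$. By Adams and Nobel (1998), theorem 1 therefore does not extend to ergodic processes. When all variables lie in $[0,1]$, part (b) includes the least mean squared error of partially linear predictors, truncated to $[0,1]$, on given subsets of the regressors. Hence, among subsets of given sizes, the best ones can be selected whenever they are unique.

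## 3 Consistency of the regressors estimator

We return to model (1) and ask for exact recovery of $(M_0,S_0)$. Neither the sizes of these sets nor a lower bound on the effects is known. The following assumptions concern one observation only. In particular, the errors may depend on past errors and past regressors.

**A4** $\mathbf X_t\in[0,1]^{d_1}$ and $\mathbf Z_t\in[0,1]^{d_2}$, with $d_1,d_2\ge1$. Their joint law has full support and is otherwise arbitrary.

**A5** $g$ is Hölder continuous, with unknown exponent and constant.

**A6** Given $(\mathbf X_t,\mathbf Z_t)$, the error $\epsilon_t$ has a known density $f$ with mean zero.

Under A4 and continuity of $g$, the law of $W_t$ determines $\theta$ and $g$. We say that the tails of $f$ are lighter than exponential if

$$y^{-1}\log P(|\epsilon_t|>y)\to-\infty\quad\text{as }y\to\infty. \tag{10}$$

Normal and uniform errors satisfy (10). Laplace and logistic errors do not.

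**Theorem 2**

*(1) Under A4-A6 and (10), there is an estimator that almost surely equals $(M_0,S_0)$ for all large $n$, for every strongly mixing process in the model.*

*(2) In each of the following models, no Borel estimator of $M_0$ is consistent in probability for all hidden Markov processes. This remains true if the regressors are known to be uniform on the cube.*

*(a) A4-A6 hold, $f$ is log-concave, and (10) fails.*

*(b) A4 and A5 hold, and the conditional error density is $s^{-1}f(\cdot/s)$, where $f$ is a known log-concave density with mean zero and $s>0$ is unknown.*

*(c) A4 holds, the errors are conditionally standard normal, and $g$ is only known to be continuous.*

**Proof of theorem 2** (1): For subsets $M,S$ and an integer $k$, let $H$ be the set of functions $m(x,z)=x^T\theta+g(z)$ with the following properties:

- $1/k\le|\theta_i|\le k$ for $i\in M$, and $\theta_i=0$ for $i\notin M$;
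- $|g|\le k$ and $|g(z)-g(z')|\le k\|z-z'\|_\infty^{1/k}$;
- $g$ depends only on the coordinates in $S$, and varying any single one of them can change $g$ by at least $1/k$.

By the Arzelà-Ascoli theorem, $H$ is compact in the supremum norm.

For a law $\pi$ of the digits of the regressors, let $\kappa_{\pi,m}$ be the law of an observation with design $\pi$, regression function $m$ and error density $f$. A number in $[0,1]$ is a continuous function of its digits, and the error has a continuous distribution function. So $(\pi,m)\mapsto\kappa_{\pi,m}$ is continuous. Therefore $K=\{\kappa_{\pi,m}:\pi\text{ arbitrary},\ m\in H\}$ is compact. These countably many sets cover the model.

Take $\delta=1$. Suppose that $\nu=\kappa_{\pi',m'}$ is in the model and that $\nu\le2\kappa_{\pi,m}$ with $m\in H$. Condition on the regressors. For $\pi'$-almost every $(x,z)$, there is a finite $C$ such that $a=m'(x,z)-m(x,z)$ satisfies

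$$P(\epsilon_t+a\in B)\le C\,P(\epsilon_t\in B)\quad\text{for all intervals }B .$$

Iteration gives $P(\epsilon_t\in B+ja)\ge C^{-j}P(\epsilon_t\in B)$ for all $j\ge1$. If $a\ne0$, this contradicts (10). Hence $m'=m$ almost everywhere under $\pi'$, and then everywhere by A4 and continuity. So $\nu$ has $(M_0,S_0)=(M,S)$. Thus A3 holds for the discrete metric, and theorem 1 applies.

(2): We use submodels with uniform regressors and $\theta_2=\cdots=\theta_{d_1}=0$, and we take $T=1\{\theta_1\ne0\}$. A log-concave density is bounded and decays at least exponentially. So every law considered has a bounded density with respect to the product of the uniform law and the Cauchy law. Hence A2(b) holds, and it suffices to show that A3 fails.

In (a) and (b), let $\mu$ have $\theta=0$, $g=0$ and error density $f$. Write $\ell=-\log f$, which is convex.

(a): Since (10) fails, $\ell(y)/|y|$ does not tend to infinity on at least one side. Suppose that this is the right side; on the left side, change the sign of $\theta_1$ below. By convexity, the slopes of $\ell$ are bounded above by some $C>0$. So $f(y-a)\le e^{Ca}f(y)$ for all $y$ and all $a\ge0$. The law $\nu_k$ with $\theta_1=1/k$ and $g=0$ satisfies $\nu_k\le e^{C/k}\mu$. This violates (9).

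(b): Let $\nu_k$ have $g=0$, $\theta_1=k^{-2}$ and scale $s=1-1/k$. For $a=\theta_1x_1$ and $u=(y-a)/s$, we have $y=su+(1-s)ka$ with $0\le ka\le1/k$. The function $\ell$ is bounded below. It is also bounded near zero, because the mean of $f$ lies in the interior of its support. For large $k$, convexity gives

$$\ell(y)\le s\,\ell(u)+(1-s)\,\ell(ka)\le\ell(u)+C/k .$$

Hence $\nu_k\le s^{-1}e^{C/k}\mu$, which again violates (9).

(c): Let $\mu_{\theta_1,g}$ be the law with coefficient $\theta_1$ and a continuous function $g$ of $z_1$. Suppose that A3 holds with $\varepsilon<1/2$. The sets $\{g:\mu_{0,g}\in K_i\}$ are closed and cover $C[0,1]$. By Baire's theorem, one of them contains a ball around some $g_0$. Fix this index $i$.

For every small $a>0$, the set $K_i$ contains $\mu_{0,g}$ for all $g=g_0+a\sin(2\pi jz_1)$, $j\ge1$. It therefore contains the limit $\kappa$ of these laws as $j\to\infty$. Under $\kappa$ the regressors are uniform, and $u=y-g_0(z_1)$ has conditional density $E\phi(u-aV)$. Here $\phi$ is the standard normal density, and $V=\sin(2\pi U)$ with $U$ uniform.

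The variable $V$ is symmetric, and $P(|V|\ge1/2)=2/3$. For every $s\in(0,1)$,

$$e^{a^2/2}\,\frac{E\phi(u-aV)}{\phi(u)}\ \ge\ E\cosh(auV)\ \ge\ \max\{1,\tfrac13e^{a|u|/2}\}\ \ge\ 3^{-s}e^{sa|u|/2}.$$

For $\theta_1=sa/2$ we also have $\phi(u-\theta_1x_1)/\phi(u)\le e^{sa|u|/2}$. Consequently

$$\mu_{\theta_1,g_0}\le3^se^{a^2/2}\kappa .$$

Choose $a$ and $s$ so small that the factor is at most $1+\delta_i$. Then A3 forces $T(\mu_{\theta_1,g_0})=1$ and $T(\mu_{0,g_0})=0$ to lie within $\varepsilon$ of the same point. This contradiction completes the proof.

Part (2b) shows that mixing alone is not enough for exact selection, by cross validation or any other method, even with normal errors of unknown variance.

Part (2c) shows that A3 cannot be replaced by the simpler condition (9). In that submodel, $\nu\le c\mu$ forces $\nu=\mu$, so (9) holds. Selection from independent data is also easy there: compare the absolute sample covariance of $X_{t,1}$ and $Y_t$ with $n^{-1/4}$. The obstruction arises only when limits of laws are combined with deletion. It differs from the one that Sutherland (2026) found for unrestricted feature selection, which is already present for independent data.

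## 4 Consistency under absolute regularity and under strong mixing

The analysis of cross validation in Avramidis (2003) uses absolute regularity in order to apply the results of Yoshihara (1976) on U-statistics. By theorem 1, this assumption enlarges the class of estimable parameters only if A2 is dropped. We now show that it then does so, already for the mean of a bounded kernel of degree two. Let

$$B=\{(x,y)\in\mathcal W^2:\ x_j=y_j=1\text{ for infinitely many }j\},\qquad T(\mu)=(\mu\times\mu)(B),\qquad\mathcal P=\mathcal M .$$

The first part of the next theorem also follows from Aaronson, Burton, Dehling, Gilat, Hill and Weiss (1996). The second part rules out every estimator, and not only the U-statistic.

**Theorem 3**

*(1) Some Borel estimator of $T$ is consistent in probability for every absolutely regular process.*

*(2) No Borel estimator of $T$ is consistent in probability for all stationary Markov chains on $\mathcal W$ with $\alpha(m)\le2^{-m}$.*

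**Proof of theorem 3** (1): Let $k=\lfloor\sqrt{n/2}\rfloor$, and average the indicators of $(W_{(2i-1)k},W_{2ik})\in B$ over $i\le k$. Each indicator has mean within $\beta(k)$ of $T(\mu)$. Distinct indicators have covariance at most $\alpha(k)$. So the average converges to $T(\mu)$ in mean square.

(2): Divide the digits into consecutive groups, where group $k$ has $8^k$ digits. Let all digits evolve as independent stationary chains. At each step, a digit of group $k$ keeps its value with probability $1/2$, and otherwise it is redrawn from the Bernoulli$(4^{-k})$ law. Given $A\subset\mathbb N$, choose one digit uniformly at random in each group $k\in A$, independently across groups, and set it to 1 at all times.

For fixed positions of the chosen digits, this is a stationary Markov chain. Each digit has maximal correlation at most $2^{-m}$ between its past and its future at distance $m$. For independent components, the maximal correlation of the whole is the supremum of those of the components, and it bounds $\alpha(m)$ (the Csáki-Fischer theorem; see Bradley 2005). So $\alpha(m)\le2^{-m}$.

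Two independent observations share all the chosen digits. Their expected number of other common ones is at most $\sum_k8^k16^{-k}<\infty$. Hence $T=1$ if $A$ is infinite, and $T=0$ if $A$ is finite.

Suppose that $T_n$ is consistent. Let $u_n(A)$ be the probability that $T_n>1/2$, averaged over the chosen positions. By bounded convergence,

$$u_n(A)\to1\{A\text{ is infinite}\}\quad\text{for every }A. \tag{11}$$

Fix $n$. An unmodified digit of group $k$ equals 1 at all times $1,\ldots,n$ with probability $p_k\ge4^{-k}2^{1-n}$. Let $N_k$ be the number of digits in the group that do so. Over these times, the law of the group with a chosen digit has density $N_k/(8^kp_k)$ with respect to the law without one. Under the latter law $N_k$ is binomial, so the total variation distance is at most

$$(8^kp_k)^{-1/2}\le2^{(n-k)/2}.$$

The groups are independent. Therefore, if $A$ and $A'$ agree on $\{1,\ldots,k_0\}$,

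$$|u_n(A)-u_n(A')|\le\sum_{k>k_0}2^{(n-k)/2}.$$

Thus each $u_n$ is continuous in $A\in\{0,1\}^{\mathbb N}$. By Baire's theorem, a pointwise limit of continuous functions on this space has a point of continuity. The limit in (11) has none, since the finite sets and the infinite sets are both dense. This contradiction completes the proof.

Thus A2 cannot be removed from theorem 1. We have not characterized the parameters that arbitrary Borel estimators can recover in models that violate A2(b). By theorem 3, any such characterization must distinguish the two mixing conditions.
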